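# Covering the Size Vectors of Set Formulas with Explicit Answers: Tight Bounds on Length and Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint logic programming system is expected to return answers as well as to decide satisfiability. For finite sets with cardinality, the solver of Cristiá and Rossi returns either residual constraints, which need not exhibit a solution, or minimal solutions, which omit the other feasible sizes. We determine what it costs to be explicit and omit no size. We consider conjunctions of union and disjointness constraints with $k$ size constraints, and answers that build every set from distinct elements and disjoint set parameters. We prove that $k^{(1+o(1))k}$ answers with at most $k$ parameters always suffice, and are sometimes needed, to produce every feasible vector of sizes. Our main result concerns duplicates. For some constant $c>0$ and all large $k$, there is a formula of size polynomial in $k$ for which every list of answers producing all feasible size vectors either has at least $k^{ck^2}$ members or produces some vector at least $k^{ck}$ times. Both exponents are optimal up to the value of $c$. No complexity assumption is used.

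## 1 Introduction

Specifications based on sets often constrain the sizes of data structures. When such a specification is run as a prototype, or used to generate tests, a verdict of satisfiability is of little use. The user needs to see sets that satisfy it, and often needs them in many sizes.

Cristiá and Rossi (2021) add cardinality to the constraint logic programming tool $\{log\}$. Their solver first removes set terms by rewriting. The remaining union, disjointness, size and integer constraints go to an adaptation of the algorithm of Zarba (2002). There are two kinds of output. By default, these constraints are checked and returned as they are. Alternatively, the solver minimizes the sizes and returns sets written as lists of distinct elements. As the authors note in their Section 6, the second mode no longer represents all solutions.

There is a natural form of answer between the two. It extends a minimal solution with pairwise disjoint set parameters, as in $A=\{e\}\cup N_1$ and $B=\{e\}\cup N_1\cup N_2$. Such an answer can be instantiated without search. In this paper we ask how many of these answers are needed to produce every feasible vector of sizes, and how often they must produce the same vector.

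For conjunctions of union and disjointness constraints with $k$ size constraints, we prove the following.

*a)* With at most $k$ parameters per answer, the worst-case number of answers is $k^{(1+o(1))k}$. With fewer parameters there may be no finite list.

*b)* There is always a list of $k^{O(k)}$ answers that produces each size vector at most $k^{O(k)}$ times. By a known method, there is also a list of $k^{O(k^2)}$ answers that produces each one exactly once.

*c)* Up to constants in the exponents, there is no compromise between these two lists in the worst case. For some formulas of polynomial size, every list has $k^{\Omega(k^2)}$ answers or produces some size vector $k^{\Omega(k)}$ times.

The last result is the main one. Its proof encodes linear dependence over a field with $\Theta(k)$ elements using only $k$ cardinalities, and then applies Fourier analysis to the number of duplicates.

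**Structure of the paper.** Section 2 defines formulas and answers. Section 3 constructs short lists, and Section 4 constructs lists without duplicates. Section 5 builds the formulas used in the lower bound, which is proved in Section 6. Earlier work is discussed in Section 7, and Section 8 concludes. Two technical proofs are in Appendix A.

## 2 Formulas and explicit answers

### 2.1 Formulas

Sets are finite, and their elements come from an infinite universe. The constraints $un(A,B,C)$, $A\parallel B$ and $size(A,m)$ mean $C=A\cup B$, $A\cap B=\emptyset$ and $|A|=m$. Logarithms are in base 2.

**Definition 1 ($k$-formulas).** A *$k$-formula* $\Phi$ is a conjunction of $un$ and $\parallel$ constraints on any number of set variables, together with constraints $size(A_i,m_i)$ for $1\le i\le k$, where the $m_i$ are distinct integer variables. The values of $(m_1,\dots,m_k)$ in solutions of $\Phi$ are its *size vectors*. They form the set $M(\Phi)\subseteq\mathbb N^k$. □

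This is the input of the cardinality routine of Cristiá and Rossi with the integer constraints set aside. Those constraints can be conjoined to each answer afterwards, so one list serves for all of them.

A *region* of $\Phi$ is a map $\pi$ from its set variables to $\{0,1\}$ such that $\pi(C)=\pi(A)\lor\pi(B)$ for each constraint $un(A,B,C)$, and $\pi(A)\land\pi(B)=0$ for each constraint $A\parallel B$. Its *pattern* is $(\pi(A_1),\dots,\pi(A_k))$. Let $S(\Phi)$ be the set of nonzero patterns. For a set $S$ of vectors, $\mathbb NS$ denotes the set of their combinations with coefficients in $\mathbb N$.

**Lemma 1 (Size vectors).** *We have $M(\Phi)=\mathbb NS(\Phi)$. Every $S\subseteq\{0,1\}^k\setminus\{0\}$ is $S(\Phi)$ for a $k$-formula of size polynomial in $k$ and $|S|$.*

*Proof.* In a solution, the memberships of each element define a region, and the size vector is the sum of the patterns of the elements. Conversely, placing distinct elements in any chosen regions gives a solution.

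Given $S$, take pairwise disjoint variables $R_v$ for $v\in S$. Define $A_i$ as the union of the $R_v$ with $v_i=1$ by a chain of $un$ constraints. Each chain starts with its own variable $E$, made empty by $un(E,F,F)\land E\parallel F$. The nonzero patterns are then exactly the members of $S$. □

### 2.2 Answers

**Definition 2 (Explicit answers).** An *answer* for $\Phi$ consists of element variables $e_1,\dots,e_s$ and set variables $N_1,\dots,N_q$, each labelled by a region with nonzero pattern. The $N_j$ are its *parameters*. The answer binds every set variable $A$ of $\Phi$ to the union of those $\{e_j\}$ and $N_j$ whose label maps $A$ to 1. Its only constraint is that all the $\{e_j\}$ and $N_j$ be pairwise disjoint. □

Every instance of an answer is a solution. Let $u$ be the sum of the patterns of the elements, and let $v_j$ be the pattern of $N_j$. When $|N_j|=t_j$, the answer *produces* the size vector
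$$u+t_1v_1+\dots+t_qv_q .$$
These vectors form the *linear set* with base $u$ and periods $v_1,\dots,v_q$. Every linear set with base in $M(\Phi)$ and periods in $S(\Phi)$ arises in this way. We therefore describe an answer by its base and periods.

**Definition 3 (Complete lists and redundancy).** A finite list of answers is *complete* if it produces every vector of $M(\Phi)$. Its *redundancy* is the supremum, over all vectors $x$, of the number of pairs of an answer and a tuple $(t_1,\dots,t_q)$ that produce $x$. An answer, or a linear set, is *simple* if its periods are linearly independent. □

Completeness refers to size vectors. We do not require every solution to be an instance of an answer.

**Example 1.** Consider $A_1\subseteq A_3\land A_2\subseteq A_3$, with a size constraint on each set. Here $A\subseteq B$ abbreviates $un(A,B,B)$. One answer is
$$A_1=N_1,\qquad A_2=N_1\cup N_2,\qquad A_3=N_1\cup N_2\cup N_3 .$$
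Exchanging $A_1$ and $A_2$ gives another. The two form a complete list of redundancy 2, since both produce the vectors with $m_1=m_2$. Adding one element to $A_1$ and $A_3$ in the second answer lowers the redundancy to 1. □

**Remark 1.** A single answer with one parameter for each pattern is always complete, but it may have $2^k-1$ parameters. Moreover, an answer that is not simple has infinite redundancy. Indeed, write a nonzero integer relation among its periods as $z=z^+-z^-$, with $z^+$ and $z^-$ its positive and negative parts. Then the tuples $iz^++(L-i)z^-$, for $0\le i\le L$, all produce the same vector. □

## 3 Short lists of answers

Fix an ordering of $S=S(\Phi)$ and assume $k\ge2$. For $\lambda\in\mathbb R^S$, write $\Sigma\lambda=\sum_v\lambda_vv$. Call $\lambda\in\mathbb N^S$ *reduced* if it is lexicographically least among the vectors of $\mathbb N^S$ with the same sum. Each size vector is the sum of exactly one reduced vector.

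**Lemma 2 (Reduced vectors).** *Let $\lambda$ be reduced.*

1. *Every $\mu\in\mathbb N^S$ with $\mu\le\lambda$ coordinatewise is reduced.*
2. *The support of $\lambda$ has at most $\nu=\lfloor4k\log k\rfloor$ members.*
3. *The patterns $v$ with $\lambda_v\ge k!$ are linearly independent.*

*Proof.* (1) If $\mu'$ precedes $\mu$ and has the same sum, then $\lambda-\mu+\mu'$ precedes $\lambda$ and has the same sum.

(2) Let the support have $s$ members. By (1), its subsets have distinct sums, so $2^s\le(s+1)^k$. The function $s/\log(s+1)$ is increasing. It exceeds $k$ at $s=4k\log k$, since $4k\log k+1<k^4$.

(3) Otherwise Cramer's rule gives a nonzero integer relation $z$ among these patterns with $\|z\|_\infty\le k!$. Both $z^+$ and $z^-$ are reduced by (1), yet they have the same sum. □

**Theorem 1 (Number of answers).** *Every $k$-formula has a complete list of $(O(k\log^2k))^k$ answers with at most $k$ parameters each. For some $k$-formula, every complete list of answers with at most $k$ parameters contains at least $(k-1)!$ answers with exactly $k$ parameters.*

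*Proof.* Let $B\subseteq S$ have indicator vector $1_B$, and let $\mu\in\mathbb N^S$ vanish on $B$. Call $(B,\mu)$ *admissible* in either of two cases:

- $\mu=0$, $|B|\le k$ and $1_B$ is reduced;
- $\mu\ne0$, $|B|=k$ and $\mu+\|\mu\|_\infty1_B$ is reduced.

Our list consists of the linear sets $\Sigma\mu+\mathbb NB$ for admissible pairs.

To see that it is complete, take a reduced $\lambda$. Let $B$ be the positions of its $k$ largest entries, or its whole support if that is smaller. Let $\mu$ be $\lambda$ with these entries set to zero. The pair is admissible by Lemma 2(1), and $\Sigma\lambda\in\Sigma\mu+\mathbb NB$.

An admissible pair with $\mu=0$ is determined by $\Sigma1_B$, so there are at most $(k+1)^k$ of them. If $\mu\ne0$, then $\|\mu\|_\infty<k!$ by Lemma 2(3). Let $D$ be the power of two with $D\le\|\mu\|_\infty<2D$. There are at most $\nu$ possible values of $D$.

Fix $D$. Each pair gives $D^k$ reduced vectors, obtained from $\mu$ by putting arbitrary values from $\{1,\dots,D\}$ in the positions $B$. Their sums lie in $[0,2D\nu)^k$, so there are at most $(2D\nu)^k$ such vectors altogether. Each comes from at most $\binom\nu k$ pairs, because $B$ is a subset of its support and determines $\mu$. Hence at most $\binom\nu k(2\nu)^k$ pairs have this value of $D$. The length of the list is at most
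$$(k+1)^k+\nu\left(\frac{2e\nu^2}{k}\right)^k=(O(k\log^2k))^k .$$

For the lower bound, take the constraints $A_i\subseteq A_k$ for $i<k$. As $L\to\infty$, the number of size vectors with $m_k\le L$ is asymptotic to $L^k/k$. Every nonzero pattern has last coordinate 1. Thus an answer with $q$ parameters produces at most $\binom{L+q}{q}\sim L^q/q!$ of these vectors. Comparing the coefficients of $L^k$ proves the claim. □

**Remark 2.** Given $S$, the list can be computed in time $k^{O(k)}$. Every admissible pair is reached from $(\emptyset,0)$ through admissible pairs, by first enlarging $B$ and then increasing $\mu$, one step at a time. Testing a candidate amounts to an integer program with $k$ equations, a 0/1 matrix and right-hand sides at most $k^{O(k)}$. A linear objective with $2^{O(k)}$ bits expresses the lexicographic order. Such a program can be solved in time $k^{O(k)}$ (Eisenbrand and Weismantel 2019). □

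These answers need not be simple. The following lemma, proved in Appendix A, repairs this.

**Lemma 3 (Independent periods).** *If $B$ is a set of at most $k$ vectors in $\{0,1\}^k$, then $\mathbb NB$ is a union of $k^{O(k)}$ simple linear sets with periods in $B$.*

**Theorem 2 (Simple answers).** *Every $k$-formula has a complete list of simple answers whose length and redundancy are $k^{O(k)}$.*

*Proof.* Apply Lemma 3 to each answer of Theorem 1. A simple answer produces a vector at most once, so the redundancy is at most the length. □

## 4 Lists without duplicates

We use the following case of Theorem 3.3 of Eisenbrand and Weismantel (2019). Let $x\in\mathbb NS$, and let $y$ be a vertex of $\{y\in\mathbb R^S: y\ge0,\ \Sigma y=x\}$. Then some $\lambda\in\mathbb N^S$ satisfies
$$\Sigma\lambda=x,\qquad\|\lambda-y\|_1\le\rho:=k(2k+1)^k .\tag{1}$$
The next argument follows the use of this bound by Bach et al. (2023). We include it to show that our lower bound is tight.

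**Theorem 3 (No duplicates).** *Every $k$-formula has a complete list of length $k^{O(k^2)}$ and redundancy 1.*

*Proof.* For $x\in\mathbb NS$, let $y(x)$ be the lexicographically least real solution of $\Sigma y=x$, $y\ge0$. It is a vertex, so its support is linearly independent.

Any $y'\ge0$ whose support is contained in that of $y(x)$ is also least for its own sum. Indeed, if $y''\ge0$ were smaller with the same sum, then $y(x)+\varepsilon(y''-y')$ would improve on $y(x)$ for small $\varepsilon>0$.

Suppose $y(x)_v>\rho+1$. By (1), $x$ has an integer representation that uses $v$, so $x-v\in\mathbb NS$. By the preceding paragraph, $y(x-v)$ is $y(x)$ with entry $v$ lowered by one. Repeat this step until no entry exceeds $\rho+1$. The result does not depend on the order of the steps. Call it the *root* of $x$.

The vectors with root $u$ are exactly those of the simple linear set
$$u+\mathbb N\{v: y(u)_v>\rho\}.$$
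These sets partition $\mathbb NS$. The coordinates of a root are at most $k(\rho+1)$, so there are $k^{O(k^2)}$ roots. □

## 5 A formula that recognizes singular matrices

Let $n$ be a sufficiently large multiple of 4, and let $p$ be a prime with $n\le p\le2n$. Let $\mathcal G$ be the additive group of $2n\times n$ matrices over $\mathbb F_p$. Call a matrix *singular* if its $n$ columns are linearly dependent. This section proves the following.

**Proposition 1 (Encoding).** *There are $k_0=O(n)$, a set $S\subseteq\{0,1\}^{k_0}$ of $n^{O(1)}$ nonzero vectors, and maps $\alpha,\beta:\mathcal G\to\mathbb N^{k_0}$ such that, for all $a,a'\in\mathcal G$,*
$$\alpha(a)+\beta(a')\in\mathbb NS\iff a+a'\text{ is singular}.$$

Each column of a matrix will be stored in the digits of one cardinality. The difficulty is to choose and apply a linear combination of the columns using only $O(n)$ cardinalities in all.

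### 5.1 Thin systems

We first work with a more convenient kind of linear system.

**Definition 4 (Thin systems).** A system of linear equations with unknowns in $\mathbb N$, given for each $n$, is *thin* if:

- it has $O(n)$ equations and $n^{O(1)}$ unknowns;
- its coefficients are integers of absolute value $n^{O(1)}$;
- each unknown occurs in $O(n^{1/40})$ equations.

The constant terms are arbitrary integers. A system *defines* a relation if that relation is a projection of its set of solutions. □

The conjunction of a fixed number of thin systems is thin. Inequalities can be written with slack unknowns, and signed unknowns as differences. An equation $y=\sum_{j<L}z_jq^j$, with $L=O(n)$ and $q=n^{O(1)}$, abbreviates the Horner chain
$$y=y_0,\qquad y_j=z_j+qy_{j+1}\quad(j<L),\qquad y_L=0 .$$
Adding the inequalities $z_j<q$ makes the $z_j$ the digits of $y$.

Put $b=3p$ and $W=b^{6n}$. The next lemma is proved in Appendix A by polynomial evaluation.

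**Lemma 4 (Squaring).** *A thin system defines $\{(u,u^2):0\le u<W\}$.*

### 5.2 Choosing a linear combination

The next proof uses a single square to force $n$ choices at once.

**Lemma 5 (Selection).** *A thin system defines the set of $(x_1,\dots,x_n,y)$ such that $0\le x_i\le W$ and $y=\sum_ic_ix_i$ for some nonzero $(c_1,\dots,c_n)\in\{0,\dots,p-1\}^n$.*

*Proof.* For $1\le i\le n$, $0\le c<p$ and $\sigma\in\{0,1\}$, take unknowns $w'_{ic\sigma}$ and $w''_{ic\sigma}$. Let $w_{ic\sigma}$ abbreviate their sum. For each $i$, impose the following equations, where the sums range over $c$ and $\sigma$:
$$
\begin{aligned}
W&=\sum w_{ic\sigma}, & x_i&=\sum w'_{ic\sigma},\\
bu_i&=\sum(3c+\sigma)\,w_{ic\sigma}, & u_{i+1}&=\sum\sigma\,w_{ic\sigma},\\
h_i&=\sum\big((3c+\sigma)^2-\sigma^2\big)\,w_{ic\sigma}.
\end{aligned}
$$
Also impose $u_{n+1}=0$, $1\le u_1<W$, $y=\sum_{i,c,\sigma}c\,w'_{ic\sigma}$, and
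$$u_1^2=\sum_{i=1}^nb^{6n-2i}h_i .\tag{2}$$
Equation (2) is expressed by Lemma 4 and a Horner chain. The resulting system is thin.

Consider a solution, and put $\delta_i=Wh_i-b^2u_i^2+u_{i+1}^2$. Expanding gives
$$\delta_i=\frac12\sum_{c,\sigma,c',\sigma'}w_{ic\sigma}w_{ic'\sigma'}\Big[(3c+\sigma-3c'-\sigma')^2-(\sigma-\sigma')^2\Big].$$
The bracket is zero when $c=c'$ and at least 3 otherwise. Hence $\delta_i\ge0$, with equality exactly when all nonzero $w_{ic\sigma}$ have the same index $c$.

Since $u_{n+1}=0$, telescoping gives
$$\sum_{i=1}^nb^{2(n-i)}\delta_i=b^{2n}\Big(\sum_{i=1}^nb^{6n-2i}h_i-u_1^2\Big).\tag{3}$$
By (2), every $\delta_i$ vanishes. So each $i$ uses a single index $c_i$, and $y=\sum_ic_ix_i$. Moreover $bu_i=3c_iW+u_{i+1}$, so $u_1\ge1$ implies that some $c_i$ is nonzero.

Conversely, take $x_1,\dots,x_n\le W$ and a nonzero tuple $(c_1,\dots,c_n)$. Put
$$u_i=\sum_{j=i}^n3c_j\,b^{6n-(j-i+1)} .$$
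These are integers in $[0,W)$, with $u_1\ge1$ and $bu_i=3c_iW+u_{i+1}$. Set $w_{ic_i1}=u_{i+1}$ and $w_{ic_i0}=W-u_{i+1}$, and set the other $w_{ic\sigma}$ to zero. Since $x_i\le W$, these values can be split so that their primed parts sum to $x_i$. Define $h_i$ by its equation. Every $\delta_i$ is zero, so (3) gives (2). □

### 5.3 Removing the coefficients

Writing the coefficients of a thin system in binary would multiply its number of equations by $\log n$. The next lemma avoids this loss.

**Lemma 6 (Unit coefficients).** *A relation defined by a thin system is also defined by a system with $O(n)$ equations, $n^{O(1)}$ unknowns and coefficients in $\{0,1,-1\}$.*

*Proof.* Write the system as $E\lambda=f$, and put $q=\lceil n^{1/40}\rceil$. Expanding absolute values in base $q$ and keeping signs gives $E=\sum_{j<C}q^jE_j$. Here $C$ is constant, the entries of $E_j$ are less than $q$ in absolute value, and $E_j$ vanishes wherever $E$ does. Replace the system by
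$$y_0=f,\qquad y_j=E_j\lambda+qy_{j+1}\quad(j<C),\qquad y_C=0,$$
with signed vectors $y_j$. Every column now has $\ell_1$-norm $O(n^{1/20})$. We may thus assume that $E$ has $m=O(n)$ rows and columns of $\ell_1$-norm at most $n^{1/8}$.

Let $R=2^d$ be the least power of two with $R\ge\max(n,2m)$. Let $\mathcal A$ be the set of vectors in $\mathbb F_2^d$ whose weight differs from $d/2$ by at most $\sqrt d$. Chebyshev's inequality gives $|\mathcal A|\ge3R/4$, so we can index the rows of $E$ by distinct members of $\mathcal A$.

For each $\xi\in\mathcal A$, choose a subspace $K_\xi$ of dimension $\lceil d/4\rceil$ whose nonzero vectors have support inside that of $\xi$ and weight greater than $2\sqrt d$. A basis can be chosen greedily for large $d$: there are at least $2^{d/2-\sqrt d}$ candidates, and a Hamming ball of radius $2\sqrt d$ has $2^{o(d)}$ points. Adding a nonzero vector of $K_\xi$ to $\xi$ lowers its weight below $d/2-\sqrt d$. Therefore
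$$(\xi+K_\xi)\cap\mathcal A=\{\xi\}.\tag{4}$$

Put $\chi_\xi(s)=(-1)^{\xi\cdot s}$. Let $T$ be the $m\times R$ matrix whose row with index $\xi$ is $\chi_\xi$. For $z\in\mathbb F_2^d$, let $v_{\xi,z}$ equal $\chi_\xi$ on the coset $z+K_\xi^\perp$ and zero elsewhere. The inner product of $\chi_\eta$ and $v_{\xi,z}$ is the sum of $\chi_{\xi+\eta}$ over that coset, which vanishes unless $\xi+\eta\in K_\xi$. By (4),
$$Tv_{\xi,z}=\kappa\,\mathbf e_\xi,\qquad\kappa=2^{d-\lceil d/4\rceil},$$
where $\mathbf e_\xi$ is the unit vector of row $\xi$.

A column of $E$ is a sum of at most $R^{1/8}$ terms $\pm\mathbf e_\xi$. Replace each term by $\pm v_{\xi,z}$, with independent uniform choices of $z$. A given point lies in the support of a given term with probability at most $R^{-1/4}$. The probability that some point lies in nine of the supports is at most
$$R\cdot R^{9/8}\cdot R^{-9/4}<1 .$$
So the choices can be made such that the sum has entries of absolute value at most 8.

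Doing this for every column gives $\kappa E=T(V_1+\dots+V_8)$, where each $V_i$ has entries in $\{0,1,-1\}$. The required system is
$$z_i=V_i\lambda\quad(1\le i\le8),\qquad Tz_1+\dots+Tz_8=\kappa f,$$
with signed vectors $z_i$. It has $8R+m=O(n)$ equations. □

### 5.4 The encoding

*Proof of Proposition 1.* To the system of Lemma 5, add
$$y=\sum_{j=0}^{2n-1}p\,d_j\,b^{3j},\qquad p\,d_j<b^3\quad(0\le j<2n).$$
These conditions say that $y<W$ and that every digit of $y$ in base $b^3$ is divisible by $p$. Let $X\subseteq\{0,\dots,W\}^n$ be the projection of the solutions on $x$. By Lemma 6, $X$ is defined by $O(n)$ equations of the form $l^+-l^-=f$, where $l^+$ and $l^-$ are sums of distinct unknowns.

Choose one solution for each $x\in X$. As $X$ is finite, some integer $L$ bounds every $l^-$ in these solutions. Replace each equation by
$$l^++s=f+L,\qquad l^-+s=L,$$
with a fresh unknown $s$. The new system still defines $X$, and its coefficients are 0 or 1. Let $\bar f$ be its vector of constant terms. Put $n$ further rows on top of its matrix, the $i$th having a single 1 in the column of $x_i$. If $S$ is the set of nonzero columns, then
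$$(x,\bar f)\in\mathbb NS\iff x\in X .$$

Represent $\mathbb F_p$ by $0,\dots,p-1$, and number the rows of matrices in $\mathcal G$ from 0. For $a\in\mathcal G$, put $x(a)_i=\sum_ja_{ji}b^{3j}$. Define $\alpha(a)=(x(a),\bar f)$ and $\beta(a)=(x(a),0)$.

Let $x=x(a)+x(a')$. Its entries are less than $W$, and for $0\le c_i<p$,
$$\sum_ic_ix_i=\sum_{j=0}^{2n-1}b^{3j}\sum_ic_i(a_{ji}+a'_{ji}).$$
Each inner sum is less than $2np^2<b^3$, so these sums are the digits. They are all divisible by $p$ exactly when $(c_1,\dots,c_n)$ lies in the kernel of $a+a'$. Thus $x\in X$ if and only if $a+a'$ is singular. □

## 6 A lower bound on length and redundancy

For a function $g$ on $\mathcal G$, write $g=\sum_\chi\hat g(\chi)\chi$, where $\chi$ ranges over the additive characters. Put $\|g\|=\sum_\chi|\hat g(\chi)|$. We show that one simple answer contributes little to this norm, while recognizing singular matrices with few duplicates requires a large norm.

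### 6.1 The contribution of one answer

**Lemma 7 (Norm of a simple linear set).** *Let $P\subseteq\mathbb Z^k$ be a simple linear set, and let $\alpha,\beta:\mathcal G\to\mathbb Z^k$ be any maps. Put $t=\lceil\log|\mathcal G|\rceil$ and*
$$g_P(z)=\Pr_{a\in\mathcal G}\big[\alpha(a)+\beta(z-a)\in P\big].$$
*Then $\|g_P\|\le(t+2)^k$.*

*Proof.* An *equality test* is a condition $\varphi(a)=\psi(a')$, where $\varphi$ and $\psi$ are arbitrary functions. A conjunction of equality tests is an equality test.

For such a test, the function $z\mapsto\Pr_a[\varphi(a)=\psi(z-a)]$ is a sum of normalized convolutions, one for each value $s$, of the indicators of $\varphi^{-1}(s)$ and $\psi^{-1}(s)$. Let these sets have densities $\mu_s$ and $\mu'_s$. By Parseval's identity and the Cauchy–Schwarz inequality, the function has norm at most $\sum_s\sqrt{\mu_s\mu'_s}\le1$.

A comparison $\varphi(a)\ge\psi(a')$ of real functions is a disjoint union of $t+2$ equality tests. To see this, replace the at most $2|\mathcal G|$ values by their ranks, written with $t+1$ bits. Either the ranks are equal, or there is a unique position before which they agree and at which the first has 1 and the second has 0. Each of these cases is an equality test.

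Finally, let $P=u+\mathbb NB$. Since $B$ is independent, $x\in P$ holds exactly when $x-u\in\mathbb ZB$ and $|B|\le k$ linear forms are nonnegative at $x-u$. For $x=\alpha(a)+\beta(a')$, the first condition is an equality test with values in $\mathbb Z^k/\mathbb ZB$. The others are comparisons. So membership is a disjoint union of at most $(t+2)^k$ equality tests. □

### 6.2 The cost of recognizing singular matrices

The next lemma is a variant of the lower bound for matrix rank of Sherstov and Storozhenko (2024). We give a direct proof of the form we need.

**Lemma 8 (Singular matrices).** *Let $n$ be a sufficiently large multiple of 4. Suppose $g:\mathcal G\to[0,p^{n/8}]$ is at least 1 on singular matrices and zero elsewhere. Then $\|g\|>p^{n^2/8}$.*

*Proof.* Put $r=p^{n/8}$ and $d=n/4$. For $0\le j\le n$, choose a uniform subspace $V\subseteq\mathbb F_p^n$ of dimension $j$, and then a uniform matrix $z$ whose kernel contains $V$. Let $G(j)$ be the expectation of $g(z)$. A uniform matrix is singular with probability at most $p^n\cdot p^{-2n}$. Hence
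$$G(0)\le rp^{-n},\qquad G(1)\ge1,\qquad0\le G(j)\le r.\tag{5}$$

The characters of $\mathcal G$ are indexed by matrices $Y\in\mathcal G$ through the entrywise inner product. For fixed $V$, the character of $Y$ has expectation 1 if all rows of $Y$ lie in $V$, and 0 otherwise. If $Y$ has rank $s$, its overall expectation is therefore $Q_s(p^j)$, where
$$Q_s(\tau)=\prod_{i=0}^{s-1}\frac{\tau-p^i}{p^n-p^i},\qquad0\le Q_s(p^j)\le p^{-(n-j)s}.$$
Grouping the characters by rank gives $G(j)=\sum_s\gamma_sQ_s(p^j)$, with $\sum_s|\gamma_s|\le\|g\|$.

Suppose that $\|g\|\le p^{n^2/8}$. The polynomial $Q=\sum_{s\le d}\gamma_sQ_s$ has degree at most $d$. For $j\le2d$, it satisfies
$$|Q(p^j)-G(j)|\le p^{n^2/8}\,p^{-n(d+1)/2}=p^{-n/2}.\tag{6}$$
By (5) and (6), $|Q(p)-Q(1)|\ge1-o(1)$ as $n\to\infty$.

Now interpolate $Q$ at the nodes $\tau_j=p^{d+j}$, for $0\le j\le d$. At these nodes $|Q|\le r+1$. The Lagrange polynomials are
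$$L_j(\tau)=\prod_{i\ne j}\frac{1-\tau/\tau_i}{1-p^{j-i}} .$$
The product of the denominators has absolute value at least $\prod_{i\ge1}(1-2^{-i})>1/4$. At $\tau=1$ and $\tau=p$, every factor of the numerator lies in $[0,1]$. The two numerators therefore differ by at most $\sum_ip/\tau_i\le2p^{1-d}$. Since $r=p^{d/2}$, it follows that
$$|Q(p)-Q(1)|\le8(d+1)(r+1)p^{1-d}=o(1).$$
This is a contradiction. □

### 6.3 The main theorem

**Theorem 4 (Length or redundancy).** *There is a constant $c>0$ such that, for every sufficiently large $k$, some $k$-formula $\Phi$ of size polynomial in $k$ has the following property. Every complete list for $\Phi$ has length at least $k^{ck^2}$ or redundancy at least $k^{ck}$. The same holds for every finite list of linear sets, with arbitrary integer bases and periods, whose union is $M(\Phi)$.*

*Proof.* Choose a multiple $n=\Theta(k)$ of 4 such that $k_0\le k$ in Proposition 1. Pad all vectors with zeros to dimension $k$. Lemma 1 gives a $k$-formula $\Phi$ of polynomial size with $M(\Phi)=\mathbb NS$.

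Let $P_1,\dots,P_J$ be linear sets with union $M(\Phi)$ and redundancy at most $n^{n/8}$. They are all simple, by Remark 1. Put $g=g_{P_1}+\dots+g_{P_J}$, with the maps $\alpha$ and $\beta$ of Proposition 1. Then $g(z)$ is the average, over $a$, of the number of times that $\alpha(a)+\beta(z-a)$ is produced.

This number is zero if $z$ is not singular. It lies between 1 and $p^{n/8}$ if $z$ is singular. Lemmas 7 and 8 give
$$J\,(t+2)^k\ge\|g\|>p^{n^2/8}.$$
Since $t=O(n^2\log n)$ and $k=O(n)$, we obtain $J\ge n^{n^2/8-O(n)}$. The theorem follows because $n=\Theta(k)$. □

### 6.4 Discussion

Theorems 2 and 3 show that both exponents in Theorem 4 are optimal up to the value of $c$. In particular, the worst-case length of a shortest complete list of simple answers is $k^{\Theta(k)}$. If duplicates are forbidden, it is $k^{\Theta(k^2)}$. It remains $k^{\Theta(k^2)}$ if each size vector may be produced $k^{o(k)}$ times.

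The lower bound does not depend on how the answers are computed, so no search strategy or later pruning can avoid it. It is an asymptotic statement about the worst case. Our constant $c$ is very small, and the theorem makes no prediction about typical verification conditions.

## 7 Related work

The description of set formulas by regions is classical and underlies the algorithm of Zarba (2002). Eisenbrand and Shmonin (2006) bound the number of generators needed for one point of an integer cone, and Lemma 2(2) is their pigeonhole argument. Kuncak and Rinard (2007) apply that bound to sets with cardinality.

For the whole cone, To (2010, Theorem 3.1) proves that $\mathbb NS$ is a union of $O(|S|^{2k}(k^2\Delta)^{2k^2+3k})$ linear sets with at most $k$ periods, where $\Delta$ bounds the entries of $S$. For patterns this is $k^{O(k^2)}$.

The work closest to Theorem 1 is that of Dhar, Randolph and Węgrzycki (2026). They enumerate candidate supports of lexicographically least solutions in time $(k\Delta)^{O(k)}$, up to a polynomial factor, and use them to solve integer programs with polyhedral constraints on the image. We therefore claim no new running time for satisfiability. For patterns, Theorem 1 goes from supports of size $O(k\log k)$ to $k$ parameters and determines the constant in the exponent. Our admissible pairs resemble the standard pairs of Sturmfels, Trung and Vogel (1995), but the orthants they describe may contain vectors that are not reduced.

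Ito (1969) and Eilenberg and Schützenberger (1969) show that every semilinear set is a disjoint union of simple linear sets. Chistikov and Haase (2016) give quantitative versions, and Theorem 3 adapts the reduction of Bach et al. (2023). We know of no earlier matching lower bound for monoids generated by 0/1 vectors, either for disjoint decompositions or for decompositions with limited overlap.

Several ideas in the lower bound come from elsewhere.

- Knop, Pilipczuk and Wrochna (2020, Lemma 8) reduce coefficients to 0 and 1 at the cost of a logarithmic factor in the number of equations. They save such a factor elsewhere by using the detecting matrices of Lindström (1965), for which Bshouty (2009) gives a Fourier construction. Lemma 6 is in this tradition. It applies to systems with sparse columns and needs no bound on the unknowns or constant terms.
- The telescoping sum in Lemma 5 is related to the sawtooth representation of a parabola (Yarotsky 2017; Beach, Hildebrand and Huchette 2022).
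- The use of equality tests in Lemma 7 is standard in communication complexity; see Hambardzumyan, Hatami and Hatami (2023).
- Sun and Wang (2012) prove a quadratic communication lower bound for singularity. Sherstov and Storozhenko (2024) prove lower bounds for rank that survive an exponentially small advantage, which is the phenomenon behind Lemma 8.

## 8 Concluding Remarks

We have determined how many explicit answers are needed, in the worst case, to describe the feasible sizes of a $k$-formula. With at most $k$ parameters per answer, the number is $k^{(1+o(1))k}$. For some formulas, bringing the redundancy below $k^{ck}$ requires as many answers as removing all duplicates, up to a constant in the exponent.

Two questions remain. We do not know whether $k^{(1+o(1))k}$ answers suffice when they must be simple. It would also be useful to find syntactic classes of formulas, covering those met in verification, that have short lists without duplicates.

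## Appendix A Proofs

*Proof of Lemma 3.* Let $r$ be the rank of $B$. The case $r=0$ is trivial. Otherwise project onto $r$ coordinates on which the span of $B$ maps injectively, and regard $B$ as a subset of $\{0,1\}^r$.

Let $\lambda\in\mathbb N^B$ be reduced with respect to $B$, and put $w_v=\lambda_v+1$. Choose a basis $C\subseteq B$ that maximizes $|\det C|\prod_{v\in C}w_v$. By Cramer's rule, each $w_vv$ with $v\in B$ is a combination of the vectors $w_{v'}v'$, $v'\in C$, with coefficients in $[-1,1]$. So if $0\le\mu\le\lambda$, the coordinate of $\Sigma\mu$ along $v'\in C$ lies in the open interval $(-kw_{v'},kw_{v'})$.

Each of the $|\det C|\le k!$ cosets of $\mathbb ZC$ in $\mathbb Z^r$ has at most $\prod_{v\in C}2kw_v$ points in this box. The sums $\Sigma\mu$ for integer $\mu$ are distinct by Lemma 2(1), and there are $\prod_{v\in B}w_v$ of them. Hence
$$\prod_{v\in B\setminus C}w_v\le H:=k!\,(2k)^k .$$

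For fixed $C$, the number of tuples of positive integers satisfying this inequality is at most
$$\sum_{w}\Big(H\Big/\prod_{v\in B\setminus C}w_v\Big)^2\le H^2\Big(\sum_{j\ge1}j^{-2}\Big)^k\le2^kH^2 .$$
There are at most $2^k$ choices of $C$. The simple linear sets
$$\sum_{v\in B\setminus C}\lambda_vv+\mathbb NC$$
are contained in $\mathbb NB$ and cover it. There are at most $4^kH^2=k^{O(k)}$ of them. □

*Proof of Lemma 4.* Put $D=40$ and $m=\lceil(6n)^{1/D}\rceil$, so that $(2m)^D=O(n)$. Impose $u<W$, and extract $m^D$ digits of $u$ in base $b$. These digits are the coefficients of a polynomial $f$ in $D$ variables, of degree less than $m$ in each, such that
$$u=f(b,b^m,\dots,b^{m^{D-1}}).$$

Choose a prime $\ell$ with $m^Db^2<\ell\le2m^Db^2$. All coefficients of $f^2$ lie in $[0,\ell)$. Introduce unknowns in $[0,\ell)$ for the coefficients of a polynomial $h$ of degree less than $2m$ in each variable.

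Evaluate $f$ and $h$ modulo $\ell$ on the grid $\{0,\dots,2m-1\}^D$, substituting for one variable at a time. Each of the $D$ rounds produces $O(n)$ residues. Each residue is specified by an inequality $z<\ell$ and an equation
$$\sum_j\gamma_jz_j=z+\ell z',$$
where $0\le\gamma_j<\ell$, the $z_j$ are values from the preceding round, and $z'$ is a fresh unknown. Each value is used in at most $2m$ equations of the next round.

At each grid point, let $z_f$ and $z_h$ be the two final residues. With fresh unknowns $s_0,\dots,s_{\ell-1}$, impose
$$\sum_js_j=1,\qquad\sum_jj\,s_j=z_f,\qquad\sum_j(j^2\bmod\ell)\,s_j=z_h .$$
These equations say that $h$ and $f^2$ agree on the grid modulo $\ell$. Since $2m\le\ell$ and both polynomials have degree less than $2m$ in each variable, this holds exactly when their coefficients agree modulo $\ell$. By the bounds on the coefficients, it holds exactly when $h=f^2$.

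Finally, $u^2=h(b,b^m,\dots,b^{m^{D-1}})$. After collecting equal powers, this is a polynomial in $b$ of degree $O(n)$, which a Horner chain evaluates. The whole system has $O(n)$ equations and $n^{O(1)}$ unknowns. Its coefficients are $n^{O(1)}$, and each unknown occurs in $O(m)=O(n^{1/40})$ equations. It is therefore thin. □
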